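# Optimal Concentration Bounds for Quantum Key Distribution over Non-Stationary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-key proofs of quantum key distribution must relate an observed count to the sum of its conditional expectations, without assuming independence or a known channel. Mixture martingales do this at the cost of a penalty relative to the binomial tail. We determine, up to constant factors, the smallest penalty for a bound that has to stay sharp over a range of counts. For observed and expected fractions $x<y$ in $N$ rounds, the optimal failure probability has order $e^{-ND}(ND)^{1/2-\kappa}$, where $D$ is the Kullback–Leibler divergence and $\kappa=\kappa(x,y)\in(0,1]$ is explicit. At fixed $x$ and $y$, this improves the mixture bound of Mannalath, Zapatero, Tamaki and Curty by a factor of order $N^{\kappa}$, and no choice of prior achieves it. An adaptive attack gives a matching converse for every allocation of the failure probability among the ranges of counts. The results are uniform from the Poisson regime to the large-deviation regime. The constants are not evaluated numerically.

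## Introduction

A quantum key distribution (QKD) session ends with a finite list of detection events, and its key length is computed from confidence bounds on that list. Any slack in these bounds costs key. Satellite links are particularly demanding, because the data are scarce and the loss is not known in advance [1].

Against coherent attacks, the statistical task is the following. Random variables $\xi_1,\dots,\xi_N\in[0,1]$ are adapted to a filtration $\{\mathcal F_i\}$, with conditional means $p_i=\mathbb E[\xi_i\mid\mathcal F_{i-1}]$. Put $\Lambda_N=\sum_i\xi_i$ and $\mu_N=\sum_ip_i$. One needs functions $U^\mu$ and $L^\Lambda$ such that every such process satisfies

$$\mathbb P[\mu_N>U^\mu(\Lambda_N)]\le\varepsilon,\qquad \mathbb P[\Lambda_N<L^\Lambda(\mu_N)]\le\varepsilon.\tag{1}$$

The Azuma–Hoeffding inequality [2] ignores the size of the count. Kato's inequality [3] uses a linear boundary tuned to a guess, and Kato asked whether the envelope of these boundaries could be used without one. Mannalath, Zapatero, Tamaki and Curty [1] removed the guess by averaging an exponential martingale over a uniform prior, following Robbins [4]. Other priors, and union bounds over geometric ranges, reduce the cost of such averaging [5,6].

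Sharper results are known for related problems. Bentkus [7] recovers binomial tails up to a constant under deterministic constraints on the increments. For indicators, Storopoli [8] identifies the exact worst case over *all* horizons as a Poisson crossing probability, and also treats certain constant thresholds at a prescribed horizon. A bound valid at all horizons cannot exploit the binomial factor $1-\mu_N/N$ in the variance.

For a prescribed $N$, Ref. [1] asks how much tighter a general bound can be, and uses the binomial tail as a benchmark. At fixed observed and expected fractions, the mixture bound and this benchmark differ by a factor of order $N$ in failure probability.

In this Article we locate the optimum within that gap. It lies at a power of $N$ that varies continuously with the two fractions. The improvement rests on the observation that an adversary cannot keep all the supermartingales in a mixture from decaying at once. Non-universal powers are known to occur in local probabilities of controlled martingales [9,10]. Here the power is explicit, it governs a curved boundary, and it is matched by an attack in every range of counts.

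## Results

### Optimal concentration bounds

For $0<x<y<1$, let $D(x\|y)$ be the Bernoulli Kullback–Leibler (KL) divergence, and write

$$v(x)=x(1-x),\qquad \lambda^*(x,y)=\ln\frac{y(1-x)}{x(1-y)}.$$

The bounds of Ref. [1] exclude the pairs $(\Lambda_N,\mu_N)=(Nx,Ny)$ at which

$$K_\pi(Nx,Ny)=\int K_\lambda(Nx,Ny)\,\pi(d\lambda),\qquad K_\lambda(Nx,Ny)=\frac{e^{-\lambda Nx}}{[1-(1-e^{-\lambda})y]^{N}},\tag{2}$$

exceeds $1/\varepsilon$. The prior $\pi$ is a point mass or is uniform on $[A,B]$, and in the second case the function is denoted by $K_{A,B}$. We replace it with

$$K_\star(Nx,Ny)=e^{ND(x\|y)}\,[1+ND(x\|y)]^{\kappa(x,y)-1/2},\tag{3}$$

where

$$\kappa(x,y)=\frac{v(x)}{v(x)+[x-m(\lambda^*(x,y))]^2},\qquad m(\lambda)=\frac1\lambda-\frac1{e^\lambda-1}.\tag{4}$$

Since $m(0^+)=1/2$, we have $\kappa\to4x(1-x)$ as $y\to x$.

The user decides how to spend the failure probability over the possible counts. Fix $h\in(0,1]$. Window $j\in\mathbb Z$ consists of the fractions $x$ with $jh\le\ln[x/(1-x)]<(j+1)h$. Let $j(x)$ be the window containing $x$, and let $\bar x_j$ be the centre of window $j$ on this logit scale. Given budgets $\varepsilon_j\in[0,1]$, define the excluded region

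$$\mathcal R=\{(Nx,Ny):\ 0<x<y<1,\ \ \lambda^*(x,y)\le B,\ \ \varepsilon_{j(x)}K_\star(Nx,Ny)>1\}.\tag{5}$$

The cap $B$ has the same role as in the analytical bounds of Ref. [1], where $B=10$. The corresponding nondecreasing confidence bounds are

$$\begin{aligned}U_\star^\mu(s)&=\inf\bigl[\{u:(s',u)\in\mathcal R\text{ for some }s'\ge s\}\cup\{N\}\bigr],\\ L_\star^\Lambda(u)&=\sup\bigl[\{s:(s,u')\in\mathcal R\text{ for some }u'\le u\}\cup\{0\}\bigr].\end{aligned}\tag{6}$$

**Proposition 1.** *Fix $B>0$ and $h\in(0,1]$. There are constants $C,c,\varepsilon_*>0$, depending only on $B$ and $h$, such that the following hold for every $N$ and all budgets $(\varepsilon_j)$.*

*(i) Every adapted $[0,1]$-valued process satisfies*

$$\mathbb P\bigl[\mu_N>U_\star^\mu(\Lambda_N)\ \text{ or }\ \Lambda_N<L_\star^\Lambda(\mu_N)\bigr]\le C\sum_j\varepsilon_j.\tag{7}$$

*(ii) Let $\mathcal J$ be the set of windows with $0<\varepsilon_j\le\varepsilon_*$ and*

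$$N\bigl[\ln(1-\bar x_j+\bar x_je^{B/2})-\bar x_jB/2\bigr]\ge\ln(1/\varepsilon_j).\tag{8}$$

*There is an adapted Bernoulli process for which*

$$\mathbb P\bigl[(\Lambda_N,\mu_N)\text{ is an interior point of }\mathcal R\bigr]\ge c\min\Bigl\{1,\sum_{j\in\mathcal J}\varepsilon_j\Bigr\}.\tag{9}$$

*On this event both bounds in Eq. (6) fail.*

Part (i) is proved in Supplemental Material I–III, and part (ii) in Supplemental Material IV–V. Bounds in the opposite directions follow by passing to $1-\xi_i$.

Condition (8) only removes windows whose counts are too extreme for the cap $B$. For $B=10$ it holds whenever $4Nv(\bar x_j)\ge\ln(1/\varepsilon_j)$.

The budgets $\varepsilon_j=\varepsilon/[4C(1+j^2)]$ give Eq. (1) with no guess. They can also be centred on an expected count, in which case a mismatch of $d$ windows costs a factor $1+d^2$. Conversely, suppose that a bound is valid at level $\varepsilon<c$ and is at least as tight as one of those in Eq. (6). Then Eq. (9) forces $\sum_{j\in\mathcal J}\varepsilon_j\le\varepsilon/c$. Proposition 1 therefore describes, up to constants, all attainable trade-offs between windows.

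The exponent arises as follows. Each tangent plane of $D$ along the curve $ND=L$ gives an exponential supermartingale, of the kind used in Kato's proof. A window contains about $\sqrt L$ distinguishable tangents, which is the usual cost of mixing. However, the supermartingale attached to $(x,y)$ loses mass in every round with $p_i\ne y$, and no choice of $p_i$ suits all tangents. We show that the average over the window decays by $L^{-\kappa/2}$ in the first half of the rounds. Another factor $L^{-\kappa/2}$ is gained in the second half, because the adversary cannot reliably land on the threshold, as equality in Markov's inequality would require.

### Comparison with existing bounds

Fix $x<y$ with $A<\lambda^*(x,y)<B$, give their window a fixed share of the budget, and let $N\to\infty$. The failure probability at which $(Nx,Ny)$ is excluded has the following order.

| Bound | Failure probability |
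|---|---|
| Uniform mixture [1] | $e^{-ND}N^{1/2}$ |
| Fixed $\lambda$ with an exact guess [1] | $e^{-ND}$ |
| Proposition 1 | $e^{-ND}N^{1/2-\kappa}$ |
| Binomial benchmark [11] | $e^{-ND}N^{-1/2}$ |

Ref. [1] describes the first and last rows as differing by $O(1)$ in the exponent. The binomial tail must be compared with $1/K_{A,B}$, however, so the two square roots compound.

More generally, whenever $\lambda^*\le B$ and $ND\ge1$,

$$K_\star/K_{A,B}\ge c_{A,B}\,(ND)^{\kappa}/\lambda^*.\tag{10}$$

The factor $1/\lambda^*$ is the kind of gain that a prior spread on a logarithmic scale already provides [4–6]. The factor $(ND)^\kappa$ is beyond every prior. To see this, parametrize the curve $ND=L\ge1$ by $t=\ln[x/(1-x)]$. Let $I$ be an interval of length at most one on which $\lambda^*\le B$ and $|x-m(\lambda^*)|\ge\eta>0$. Then every prior, even one depending on $N$ and $L$, satisfies

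$$\int_IK_\pi\,dt\le C\eta^{-1}e^LL^{-1/2},\tag{11}$$

whereas $K_\star=e^L(1+L)^{\kappa-1/2}$ on this curve. Moreover, $K_\lambda\le e^{ND}$ always. When $\kappa>1/2$, the new bound thus eventually beats even a fixed-$\lambda$ bound with a perfect guess.

The proposition also answers Kato's question for the KL envelope.

**Corollary 1.** *Fix $0<x_1<x_2<1$, and let $\rho=\max_{x\in[x_1,x_2]}|1-2x|$. If $L\to\infty$ and $L/N\to0$, then*

$$\sup\mathbb P\Bigl[\tfrac{\Lambda_N}N\in[x_1,x_2],\ \ \Lambda_N<\mu_N,\ \ ND\bigl(\tfrac{\Lambda_N}N\big\|\tfrac{\mu_N}N\bigr)\ge L\Bigr]=e^{-L}L^{\rho^2-1/2+o(1)},\tag{12}$$

*where the supremum is over adapted $[0,1]$-valued processes.*

The envelope is therefore asymptotically valid at level $e^{-L}$ if $\rho<1/\sqrt2$, that is, for fractions between about $0.147$ and $0.853$. It is invalid if $\rho>1/\sqrt2$. Equations (10)–(12) are proved in Supplemental Material VI.

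## Discussion

We have determined the cost of protecting a binomial confidence bound against adaptivity and an unknown channel. Neither the mixture penalty nor the binomial benchmark has the right order in general. The optimality concerns bounds that are sharp throughout a window, and a bound tuned to a single count can be tighter at that count.

For very sparse counts, $\kappa$ is close to zero. The main content of Proposition 1 is then the converse, which shows that a factor of order $\sqrt{\ln(1/\varepsilon)}$ must be paid in each window. The gain $(ND)^\kappa$ matters at moderate fractions, such as those that arise when statistics are taken over detected rounds.

We have not evaluated $C$, and so we claim no numerical key-rate gain at a particular block size. A good numerical value is the remaining step toward use in a security proof. A union bound with the bounds of Ref. [1] retains the better of the two, at the cost of a factor of two in $\varepsilon$.

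## Supplemental Material I: Tangent planes of the KL boundary

Unless stated otherwise, $C$, $c$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $B$ and $h$. They may change from line to line.

Call a pair $0<x<y<1$ *admissible* if $\lambda:=\lambda^*(x,y)\le e^4B$. Abbreviate $v=v(x)$, $m=m(\lambda)$ and $D=D(x\|y)$, and set

$$\beta=1-x+xe^\lambda,\quad b=(1-e^{-\lambda})\beta,\quad a=\lambda(m-x),\quad \omega^2=\lambda^2v+a^2,\quad J=v\omega^2.$$

Substituting $y=xe^\lambda/\beta$ gives

$$D=\ln\beta-\lambda x,\qquad b=\frac{y-x}{v(y)},\qquad 1-a=\frac{\lambda v}{y-x},\qquad \kappa=\frac{\lambda^2v}{\omega^2}.\tag{S1}$$

We also use the representations

$$\lambda=\int_0^1\frac{(y-x)\,d\theta}{v(x+\theta(y-x))},\qquad D=\int_0^1\frac{(y-x)^2\,\theta\,d\theta}{v(x+\theta(y-x))}.\tag{S2}$$

A function of $(x,\lambda)$ is *regular* if it extends smoothly to $[0,1]\times[0,\infty)$. The functions $\kappa$, $a/\lambda$ and $(b-\lambda)/\lambda^2$ are regular. The ratios

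$$\frac b\lambda,\qquad\frac{y-x}{\lambda v},\qquad\frac{v(y)}v,\qquad\frac{\omega^2}{\lambda^2},\qquad\frac D{\lambda^2v}$$

are regular and strictly positive, so they are $\asymp1$ on admissible pairs. For the fourth ratio, note that $\omega^2/\lambda^2=x(1-m)^2+(1-x)m^2$ and $0<m\le1/2$. For the fifth, note that at fixed $x$ we have $D=\partial_\lambda D=0$ at $\lambda=0$, and $\partial_\lambda^2D=ve^\lambda/\beta^2$. The last expression is at least $ve^{-\lambda}$, which also gives the sufficient condition for Eq. (8) stated in the Article.

In the variables $(x,y)$, the gradient of $D$ is $(-\lambda,b)$ and its Hessian form is

$$v\,(d\lambda)^2+b^2(dy)^2,\qquad\text{where}\quad d\lambda=\frac{dy}{v(y)}-\frac{dx}v.\tag{S3}$$

Hence $D$ is convex, and its tangent plane at $(x,y)$ satisfies

$$f(\xi,p):=D-\lambda(\xi-x)+b(p-y)\le D(\xi\|p).\tag{S4}$$

**Lemma S1.** *Fix an admissible pair, and let $\xi$ be Bernoulli with mean $p\in[0,1]$. Put $\delta=b(p-y)$ and $\phi=\delta\,(2\int_0^1\theta e^{\theta\delta}d\theta)^{1/2}$. For every function $G$,*

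$$\mathbb E[e^{f(\xi,p)}G(\xi)]=(1-\phi^2/2)\,\widetilde{\mathbb E}\,G(\xi),\tag{S5}$$

*where under $\widetilde{\mathbb E}$ the variable $\xi$ is Bernoulli with mean $\tilde p$ given by*

$$\lambda(\tilde p-x)=(1-a)\frac\delta{1-\delta}.\tag{S6}$$

*Moreover, $1-\delta\asymp1$, $|\phi|\asymp|\delta|\le C\lambda$, and $d\phi/d\delta=1+O(|\phi|)$.*

*Proof.* We have $f=\ln\beta-\lambda\xi+\delta$ and $1-\delta=\beta-pb\in[e^{-\lambda},e^\lambda]$. Thus $\mathbb Ee^f=(1-\delta)e^\delta=1-\phi^2/2$, and $\tilde p=p\beta e^{-\lambda}/(1-\delta)$. Subtracting $x$ gives $\beta^2e^{-\lambda}(p-y)/(1-\delta)$, which is Eq. (S6). The remaining claims follow from $|\delta|\le b\le C\lambda$ and the definition of $\phi$. ∎

Now fix $\ell>0$. For $t\in\mathbb R$, let $x(t)=1/(1+e^{-t})$, and let $y(t)>x(t)$ solve $D(x(t)\|y(t))=\ell$. All the quantities above become functions of $t$. We write $f_t$ for the tangent plane and use dots for $t$-derivatives.

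**Lemma S2.** *Suppose that $\lambda(t_0)\le B$, and put $\bar\lambda=\lambda(t_0)$ and $\bar v=v(x(t_0))$. For $t,t'\in[t_0-4,t_0+4]$, the following hold.*

1. *$\dot x=v$, $b\dot y=\lambda v$ and $\dot\lambda=-a$. The pair is admissible, $\lambda\asymp\bar\lambda$, $v\asymp\bar v$, and $J\asymp\ell\asymp\bar\lambda^2\bar v$. For a fixed regular $F$ and fixed integers $i,k$, each $t$-derivative of $\lambda^iv^kF$ is $O(\bar\lambda^i\bar v^k)$.*
2. *$\dot f_t=a(\xi-x)+\dot b(p-y)$ and $\ddot f_t=-J-\ddot\lambda(\xi-x)+\ddot b(p-y)$.*
3. *The function $\Gamma(t,t')=\ell-f_t(x(t'),y(t'))$ and its derivative $\partial_t\Gamma$ vanish at $t=t'$. Also, $\partial_t^2\Gamma=J(t)+O(\ell|t-t'|)$ and $\partial_t^3\Gamma=O(\ell)$.*

*Proof.* Differentiating $D=\ell$ gives $b\dot y=\lambda v$. Then $\dot\lambda=\dot y/v(y)-1=-a$ by Eq. (S1). Thus

$$\frac d{dt}=v\,\partial_x+(x-m)\lambda\,\partial_\lambda.$$

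This operator preserves the class of functions $\lambda^iv^kF$ with $F$ regular. It also shows that $\ln\lambda$ and $\ln v$ are 1-Lipschitz in $t$. This proves item 1.

Item 2 follows by differentiation. The constant term of $-\ddot f_t$ is $\dot b\dot y-\dot\lambda\dot x$. This is the Hessian form (S3) evaluated at $(\dot x,\dot y)$, and so it equals $va^2+\lambda^2v^2=J$.

For item 3, write

$$\Gamma=(\lambda-b)(t)\,[x(t')-x(t)]-b(t)\,[(y-x)(t')-(y-x)(t)].$$

The four factors and their derivatives are $O(\bar\lambda^2)$, $O(\bar v)$, $O(\bar\lambda)$ and $O(\bar\lambda\bar v)$, respectively. This bounds $\partial_t^3\Gamma$. The other claims follow from item 2, with the same regrouping applied to $\ddot f_t$. ∎

## Supplemental Material II: Decay of the tangent supermartingales

In this section the $\xi_i$ take values in $\{0,1\}$. Put

$$X_n(t)=\sum_{i\le n}f_t(\xi_i,p_i),\qquad S_n(t)=e^{X_n(t)}.$$

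Lemma S1 gives $\mathbb ES_n(t)\le1$. The next lemma improves this on average over $t$. Its integration by parts is modelled on the proof of the van Trees inequality [12].

**Lemma S3.** *In the setting of Lemma S2, for every $n$,*

$$\int_{t_0-2}^{t_0+2}(1+n\bar\lambda^2)^{\kappa(t)/2}\,\mathbb ES_n(t)\,dt\le C.$$

*Proof.* Put $\tau=n\bar\lambda^2$. The claim is immediate if $\tau<1$, so let $\tau\ge1$.

We first bound $E_n:=\ddot X_n+nJ$. Its increments are $-\ddot\lambda(\xi_i-x)+\ddot b(p_i-y)$, and have conditional range $O(\lambda)$. Their tilted mean is $O(\lambda|\phi|)$, by Eq. (S6) and because $a$, $\delta$ and $\ddot b/b-\ddot\lambda/\lambda$ are all $O(\lambda)$. By Hoeffding's lemma and Eq. (S5), one round multiplies the conditional mean of $S_ne^{\theta E_n}$ by at most

$$\exp\bigl(-\phi^2/2+C|\theta|\lambda|\phi|+C\theta^2\lambda^2\bigr)\le e^{C\theta^2\bar\lambda^2}.$$

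Taking $\theta=\pm\tau^{-1/2}$ yields

$$\mathbb E[S_nE_n^2]\le C\tau.\tag{S7}$$

Fix a smooth cutoff $0\le\chi\le1$ that equals one for $|t-t_0|\le2$ and vanishes for $|t-t_0|\ge3$. All integrals below are over $|t-t_0|\le3$. Define

$$\langle G\rangle=\mathbb E\int G\,\chi^2\tau^{\kappa/2}S_n\,dt,\qquad Z_n=\langle1\rangle.$$

Let $\phi=\phi(t)$ be computed from $p_{n+1}$. Since $(1+1/n)^{\kappa/2}\le1+\kappa/(2n)$,

$$Z_{n+1}\le Z_n+\frac{\langle\kappa\rangle}{2n}-\frac{\langle\phi^2\rangle}2.\tag{S8}$$

We show that the last term almost cancels the middle one.

Let $\gamma=\lambda/\omega^2$. Then $\gamma\lambda v=\gamma^2J=\kappa$, and $\gamma,\dot\gamma,\ddot\gamma=O(1/\bar\lambda)$. Completing a square gives

$$\frac{\phi^2}2\ge\frac{\phi\gamma\dot X_n}n-\frac{\gamma^2\dot X_n^2}{2n^2}.\tag{S9}$$

Set $\eta=\tau^{-1/4}$. We have $\dot X_nS_n=\dot S_n$ and $\dot\phi=-\lambda v+O(|\phi|)$. Integration by parts gives

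$$\begin{aligned}\frac{\langle\phi\gamma\dot X_n\rangle}n&\ge\frac{\langle\kappa\rangle}n-\frac{C\ln(e\tau)}{n\bar\lambda}\,\mathbb E\int|\phi|\chi\,\tau^{\kappa/2}S_n\,dt\\&\ge\frac{\langle\kappa\rangle}n-C\eta\langle\phi^2\rangle-\frac{C\eta\ln^2(e\tau)}n.\end{aligned}$$

The second line uses the arithmetic–geometric mean inequality, $\tau^{\kappa/2}\le\sqrt\tau$ and $\mathbb ES_n\le1$.

Next, $\dot X_n^2S_n=\ddot S_n+(nJ-E_n)S_n$. Two integrations by parts give

$$\begin{aligned}\frac{\langle\gamma^2\dot X_n^2\rangle}{n^2}&\le\frac{\langle\kappa\rangle}n+C\,\frac{\langle|E_n|\rangle+\sqrt\tau\ln^2(e\tau)}{n\tau}\\&\le\frac{\langle\kappa\rangle}n+\frac{C\eta\,[Z_n+\ln^2(e\tau)]}n.\end{aligned}$$

Here we used $|E_n|/\tau\le\eta+E_n^2/(\eta\tau^2)$, together with $\langle E_n^2\rangle\le C\tau^{3/2}$ from Eq. (S7).

Inserting both estimates in Eq. (S9), we obtain

$$(1+C\eta)\frac{\langle\phi^2\rangle}2\ge\frac{\langle\kappa\rangle}{2n}-\frac{C\eta\,[Z_n+\ln^2(e\tau)]}n.$$

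Since $\langle\kappa\rangle\le Z_n$, Eq. (S8) now implies

$$Z_{n+1}+1\le(Z_n+1)\Bigl[1+\frac{C\ln^2(e\tau)}{n\tau^{1/4}}\Bigr].$$

The product of the brackets over $n\ge\lceil\bar\lambda^{-2}\rceil$ is at most $C$. At the first such $n$ we have $\tau\le1+B^2$, and so $Z_n\le C$. ∎

The second estimate concerns a single tangent plane. It supplies the other half of the exponent, uniformly in the pair.

**Lemma S4.** *For an admissible pair, every $n$ and every real $z$,*

$$\mathbb E(X_n-z)_+\le Ce^{-z}(1+n\lambda^2)^{-\kappa/2}.$$

*Proof.* Let $g_s(w)=e^{-w^2/(2s)}$, where $s\ge s_*:=1+e^8B^2$. Note that $\omega^2\le\lambda^2\le s$. For one round, put $\Delta=f(\xi,p)-D=-\lambda(\xi-x)+\delta$. Lemma S1 gives

$$|\Delta|\le C\lambda,\qquad\widetilde{\mathbb E}\Delta=a\phi+O(\phi^2),\qquad\widetilde{\mathbb E}\Delta^2=\lambda^2v+O(\lambda|\phi|).$$

Write $\theta=-w/s$ and $\eta=|\theta|+s^{-1/2}$. Then $g_s'=\theta g_s$ and $g_s''=(\theta^2-1/s)g_s$. Within distance $C$ of $w$, we also have $|g_s'''|\le Cs^{-3/2}g_{2s}(w)$. Taylor's theorem, Eq. (S5), and the inequality $\eta^2\lambda|\phi|\le\eta\phi^2+\lambda^2\eta^3$ give

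$$\begin{aligned}\mathbb E[e^fg_s(w+\Delta)]\le{}&g_s(w)\Bigl[1+\frac{\lambda^2v}2\Bigl(\theta^2-\frac1s\Bigr)+a\theta\phi-\frac{\phi^2}2+C\eta\phi^2+C\lambda^2\eta^3\Bigr]\\&+C\lambda^2s^{-3/2}g_{2s}(w).\end{aligned}$$

The three terms containing $\phi$ sum to at most $a^2\theta^2/2+C\lambda^2\eta^3$. For small $\eta$ this follows by maximizing the quadratic in $\phi$. For $\eta$ bounded below, it follows from $a\theta\phi-\phi^2/2\le a^2\theta^2/2$ and $|\phi|\le C\lambda$.

Put $s'=s+\omega^2$. We have $\eta^3g_s\le Cs^{-3/2}g_{2s}$ and $g_{s'}\ge g_s[1+\tfrac12\omega^2\theta^2(1-\omega^2/s)]$. Therefore

$$\mathbb E[e^fg_s(w+\Delta)]\le\Bigl(1-\frac{\kappa\omega^2}{2s}\Bigr)g_{s'}(w)+C\omega^2s^{-3/2}g_{2s'}(w).\tag{S10}$$

The function $g_{2s'}$ is $\sqrt2$ times a Gaussian average of translates of $g_{s'}$. Define

$$s_i=s_*+(n-i)\omega^2,\qquad F_i=\sup_z\mathbb E[S_i\,g_{s_i}(X_i-z)].$$

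Then $F_0=1$, and Eq. (S10) gives

$$F_i\le\Bigl[1-\frac{\kappa\omega^2}{2s_i}+C\omega^2s_i^{-3/2}\Bigr]F_{i-1}.$$

Since $\sum_{i=1}^n\omega^2/s_i\ge\ln(1+n\omega^2/s_*)$ and $\sum_{i=1}^n\omega^2s_i^{-3/2}\le C$, we get $F_n\le C(1+n\lambda^2)^{-\kappa/2}$. The lemma follows by taking $w=X_n-z$ in

$$w_+\le Ce^w\sum_{k\ge0}(k+1)e^{-k}g_{s_*}(w-k).\qquad∎$$

## Supplemental Material III: Validity of the bounds

We prove Proposition 1(i). If either bound fails, there is a point $(N\hat x,N\hat y)\in\mathcal R$ with $N\hat x\ge\Lambda_N$ and $N\hat y\le\mu_N$. It suffices to show that this happens with $j(\hat x)=j$ with probability at most $C\varepsilon_j$. By enlarging $C$, we may assume that $\varepsilon_j$ is smaller than any chosen constant. We may also assume that $\mathcal R$ contains a point in window $j$.

Put $L_j=\ln(1/\varepsilon_j)$, $L=L_j-\ln L_j$ and $\ell=L/N$, and consider the curve $D=\ell$. For a point of $\mathcal R$ in window $j$, write $\hat t=\ln[\hat x/(1-\hat x)]$ and $\hat L=ND(\hat x\|\hat y)$. Hats also mark the other quantities attached to this pair.

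Since $e^L\sqrt{1+L}<1/\varepsilon_j$, we have $\hat L\ge L$. Thus $y(\hat t)\le\hat y$ and $\lambda(\hat t)\le B$. Fix one such $\hat t$, deterministically, as $t_0$. Every other one lies within distance one of it.

Now take a point that witnesses a failure. We may lower $\hat y$ so that $\hat L\le L+2\ln L$, because $K_\star$ still exceeds $1/\varepsilon_j$ at that level. Convexity of $D$ in $\lambda$ gives $1\le\hat\lambda/\lambda(\hat t)\le\hat L/L$. By regularity, for $|t-\hat t|\le L^{-1/2}$,

$$|\hat\kappa-\kappa(t)|\le CL^{-1/2},\qquad b(t)/\hat b\ge1-CL^{-1/2}.$$

Convexity in $y$ gives $\hat L-L\le N\hat b\,[\hat y-y(\hat t)]$. The function $f_t$ decreases in its first argument and increases in its second. Hence, by Lemma S2,

$$X_N(t)\ge Nf_t(\hat x,\hat y)=L-N\Gamma(t,\hat t)+Nb(t)[\hat y-y(\hat t)]\ge\hat L-C.$$

Together with $K_\star(N\hat x,N\hat y)>e^{L_j}$, this shows that

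$$X_N(t)\ge z(t)+1,\qquad z(t):=L_j+\bigl(\tfrac12-\kappa(t)\bigr)\ln L-C,$$

for all $|t-\hat t|\le L^{-1/2}$. The probability in question is therefore at most

$$\sqrt L\int_{t_0-2}^{t_0+2}\mathbb E\bigl(X_N(t)-z(t)\bigr)_+\,dt.\tag{S11}$$

To pass to Bernoulli variables, replace $\xi_i$ by $\mathbf 1\{V_i\le\xi_i\}$, where the $V_i$ are independent uniform variables and $V_i$ is revealed in round $i$. The $p_i$ are unchanged. The old $X_N(t)$ is the conditional expectation of the new one given the original $\mathcal F_N$. By Jensen's inequality, the replacement can only increase (S11).

Let $n=\lfloor N/2\rfloor$, and note that $N\bar\lambda^2\ge cL$. Apply Lemma S4 to the last $N-n$ rounds, conditionally on the first $n$. This bounds (S11) by

$$C\sqrt L\int_{t_0-2}^{t_0+2}e^{-z(t)}L^{-\kappa(t)/2}\,\mathbb ES_n(t)\,dt\le C\varepsilon_j\int_{t_0-2}^{t_0+2}L^{\kappa(t)/2}\,\mathbb ES_n(t)\,dt.$$

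The last integral is at most $C$ by Lemma S3. ∎

## Supplemental Material IV: An attack on one window

For $j\in\mathcal J$, put $L_j=\ln(1/\varepsilon_j)$ and $\ell_j=L_j/N$. Let $\bar v_j$ and $\bar\lambda_j$ be the values of $v$ and $\lambda$ at the point of the curve $D=\ell_j$ with $x=\bar x_j$. Condition (8) says that $\bar\lambda_j\le B/2$.

Let $o=0$ if $j<0$, and $o=1$ otherwise. A round with $\xi_i=p_i=o$ is called *idle*. The attack below uses few resources on average and tolerates a small initial offset. These two properties will allow attacks on different windows to be run in sequence.

**Proposition S1.** *There is $C_1=C_1(B,h)$ with the following property. For every $H\ge1$ there are $\varepsilon_*,v_*,c_H>0$ such that each $j\in\mathcal J$ admits an attack that plays a random number $T\le N$ of Bernoulli rounds and satisfies the following.*

*(a) It succeeds with probability at least $c_H\varepsilon_j$. On success, the point*

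$$\Bigl(No+\sum_{k\le T}(\xi_k-o)+s',\ \ No+\sum_{k\le T}(p_k-o)+u'\Bigr)$$

*is interior to $\mathcal R$ whenever $\bar\lambda_j^2|u'|\le H$ and $\bar\lambda_j|s'-u'|\le H$.*

*(b) $\mathbb ET\le C_1\bar v_j^{1/2}/\ell_j$ and $\mathbb E\sum_{k\le T}|p_k-o|\le C_1/\bar\lambda_j^2$.*

*(c) If $\bar v_j\le v_*$, then $T\le N-H/\ell_j$.*

*Proof.* Drop the index $j$, and let $t_0$ be the logit of $\bar x_j$. We use the standard change-of-measure method, with an auxiliary law $Q$ under which success is typical. The level $L$ is taken large after all other constants have been fixed, and this determines $\varepsilon_*$.

**Step 1: blocks.** For a small constant $c_1$, let

$$r=\max\{1,\lfloor c_1\bar v^{-1/2}\rfloor\},\qquad k_*=\min\{\lfloor N/r\rfloor,\lceil1/\ell\rceil\}.$$

Then $r^2\ell\le C$ and $k_*\ell\le C$. Divide $N$ into $k_*$ blocks of length $r$, followed by blocks of length one. Denote the lengths by $r_1,\dots,r_\nu$ and their partial sums by $N_k$.

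For each block, the attack chooses a pair $(x_k,y_k)$ from the past outcomes. The choices in Steps 2 and 3 always satisfy

$$v(\cdot)\asymp\bar v\ \text{ on }[x_k,y_k],\qquad y_k-x_k\asymp\bar\lambda\bar v,\qquad|y_k-o|\le C\bar v.\tag{S12}$$

The attack plays one round with mean $p_k=o+r_k(y_k-o)$. The other $r_k-1$ rounds are counted as idle and are not played during the attack. Under $Q$, the played round instead has mean $q_k=o+r_k(x_k-o)$.

If $r\ge2$ and $c_1$ is small, then $r|w-o|\le1/r$ for $w\in[x_k,y_k]$. Thus $p_k$ and $q_k$ are probabilities, and

$$1-1/r\le\frac{v(o+r(w-o))}{r\,v(w)}\le1.\tag{S13}$$

Put $\zeta_k=\xi_k-q_k$. These are $Q$-martingale differences with

$$c\,r_k\ell\le\bar\lambda|\zeta_k|\le C,\qquad\mathbb E_Q[\bar\lambda^2\zeta_k^2\mid\mathcal F_{k-1}]\le Cr_k\ell.\tag{S14}$$

Block $k$ contributes $r_kx_k+\zeta_k$ to $\Lambda_N$ and $r_ky_k$ to $\mu_N$. Accordingly, in this proof we index $X$ by blocks:

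$$X_k(t)=\sum_{i\le k}\bigl[r_if_t(x_i,y_i)-\lambda(t)\zeta_i\bigr].$$

Steps 2 and 3 each contain a stopping rule and use a large constant $M$. We write $Z=O_Q(w)$ if, on the event that neither rule is triggered, $Z/w$ is bounded in $Q$-probability uniformly in $N$, $j$ and $L$. These bounds may depend on $M$ and $H$. Norms are taken under $Q$.

The log-likelihood ratio is $\ln(dQ/d\mathbb P)=\sum_k[D(q_k\|p_k)-\lambda^*(q_k,p_k)\zeta_k]$. We compare it with

$$\mathcal L_k=\sum_{i\le k}\bigl[r_iD(x_i\|y_i)-\lambda^*(x_i,y_i)\zeta_i\bigr].$$

By Eqs. (S2) and (S13), the coefficients differ by a relative error $O(1/r)$, and only for $i\le k_*$. The difference consists of a term $O(k_*\ell)$ and a martingale of variance $O(k_*\ell)$. Hence

$$\ln(dQ/d\mathbb P)=\mathcal L_\nu+O_Q(1).\tag{S15}$$

**Step 2: learning a tangent.** Let $n$ be the first index with $N_n\ge N/2$, and put $\tau_k=M+N_k\ell$. For $k\le n$, take $(x_k,y_k)=(x(t_{k-1}),y(t_{k-1}))$ and use the Robbins–Monro type update [13]

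$$t_k=t_{k-1}+d_k,\qquad d_k=\frac{a\,\ell\,\zeta_k}{J\,\tau_k},$$

with $a$ and $J$ evaluated at $t_{k-1}$. The updates stop if $|t_k-t_0|$ exceeds $h/4$.

The sequence $t_k$ is a $Q$-martingale with steps $O(1/M)$. Put $Y_k=\bar\lambda\sum_{i\le k}\zeta_i$. Equation (S14) gives

$$\|t_{k'}-t_k\|_2\le C\tau_k^{-1/2}\quad(k'\ge k),\qquad\|Y_k\|_2\le C\tau_k^{1/2},\tag{S16}$$

with $C$ independent of $M$. By Doob's inequality, the updates stop with $Q$-probability at most $1/10$ when $M$ is large.

In this stage,

$$X_k(t)=N_k\ell-\frac{\lambda(t)}{\bar\lambda}Y_k-\sum_{i\le k}r_i\Gamma(t,t_{i-1}).\tag{S17}$$

Define

$$G_k=\dot X_k(t_k),\qquad E_k=\ddot X_k(t_k)+\tau_{k+1}J(t_k)/\ell,\qquad V_k=1+|Y_k|/\tau_k.$$

Lemma S2 and Eqs. (S16)–(S17) give $\|E_k\|_2\le C\tau_k^{1/2}$, $\|V_k\|_2\le C$ and $|\partial_t^3X_k|\le C\tau_kV_k$. Using Eq. (S14), for $t$ between $t_{k-1}$ and $t_k$ we obtain

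$$\ddot X_k(t)=-\tau_kJ/\ell+E_{k-1}+O(V_{k-1}\bar\lambda|\zeta_k|).$$

Also, $\dot X_k(t_{k-1})=G_{k-1}+a\zeta_k$. Until the updates stop, Taylor's theorem therefore gives

$$G_k=G_{k-1}+E_{k-1}d_k+O\bigl(V_{k-1}\bar\lambda^2\zeta_k^2/\tau_k\bigr),\tag{S18}$$

$$X_k(t_k)-X_k(t_{k-1})=G_{k-1}d_k+\frac{a^2\ell\zeta_k^2}{2J\tau_k}+O\bigl((|E_{k-1}|+V_{k-1})\bar\lambda^2\zeta_k^2/\tau_k^2\bigr).\tag{S19}$$

In Eq. (S18), the martingale terms up to index $k$ have total variance $O(\ln(e\tau_k))$. The sum of the error terms has $L^2$ norm $O(\ln(e\tau_k))$, as one sees by splitting $\zeta_i^2$ into its conditional mean and a martingale difference. Since $G_0=0$, the stopped sequence satisfies $\|G_k\|_2\le C\ln(e\tau_k)$.

Now sum Eq. (S19) over $k\le n$. Its three terms behave as follows.

- The first terms form a martingale of variance at most $C\sum_kr_k\ell\,\ln^2(e\tau_k)/\tau_k^2\le C$.
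- The last terms have total expectation at most $C\sum_kr_k\ell\,\tau_k^{-3/2}\le C$.
- The middle terms have conditional variances $O(r_k\ell/\tau_k^2)$, which are summable. Their conditional means are $[1-\kappa(t_{k-1})]r_k\ell/(2\tau_k)$, up to a total error $O(k_*\ell)$ from Eq. (S13).

By Eq. (S16), replacing $\kappa(t_{k-1})$ with $\kappa(t_n)$ changes the sum by $O_Q(1)$. Finally, $\sum_{k\le n}r_k\ell/\tau_k=\ln L+O(1)$, and $X_k(t_{k-1})-X_{k-1}(t_{k-1})=\mathcal L_k-\mathcal L_{k-1}$. We conclude that

$$X_n(t_n)-\mathcal L_n=\frac{1-\kappa(t_n)}2\ln L+O_Q(1),\qquad X_n(t_n)=N_n\ell+O_Q(\sqrt L),\tag{S20}$$

where the second estimate follows from Eqs. (S16)–(S17).

**Step 3: steering to the threshold.** From now on, $x,y,\lambda,v,a,b,\omega,J,\kappa$ and $f$ are evaluated at $t_n$. Set

$$z=L+(\tfrac12-\kappa)\ln L+M',$$

where $M'$ is a constant to be chosen. All estimates below are uniform for $0\le M'\le\sqrt L$. For $k\ge n$, define

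$$\sigma_k=M+(N-N_k)\ell,\qquad W_k=X_k(t_n)+(N-N_k)\ell-z,\qquad\alpha_k=-\frac{\ell W_k}{J\sigma_k},$$

and choose

$$x_{k+1}=x+\frac{(a-\omega^2)v}\lambda\,\alpha_k,\qquad y_{k+1}=y+\frac{av}b\,\alpha_k.\tag{S21}$$

This changes $x$ by $O(v|\alpha_k|)$ and $y-x$ by $O(\lambda v|\alpha_k|)$. Hence Eq. (S12) holds while $|\alpha_k|\le c_2$, for a small constant $c_2$. If $|\alpha_k|$ ever exceeds $c_2$, the steering stops and the pair $(x,y)$ is used thereafter.

Equation (S21) gives $f(x_{k+1},y_{k+1})=\ell+J\alpha_k$. Thus $W_{k+1}=W_k\sigma_{k+1}/\sigma_k-\lambda\zeta_{k+1}$, or equivalently

$$\alpha_{k+1}=\alpha_k+\frac{\ell\lambda\zeta_{k+1}}{J\sigma_{k+1}}.\tag{S22}$$

By Burkholder's inequality [14], a martingale started at zero, with increments bounded by $w$ and conditional variances summing to at most $w^2$, has $L^4$ norm $O(w)$. So, conditionally on the first $n$ blocks, the stopped sequence satisfies $\|\alpha_k-\alpha_n\|_4\le C\sigma_k^{-1/2}$, with $C$ independent of $M$. Equation (S20) gives $\alpha_n=O_Q(L^{-1/2})$. By Doob's inequality, the steering stops with $Q$-probability at most $1/10$ when $M$, and then $L$, are large. We now fix $M$.

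In proving $O_Q$ estimates, we may condition on a first stage with $|\alpha_n|\le CL^{-1/2}$. Then

$$\|\alpha_k\|_4\le C\sigma_k^{-1/2}.\tag{S23}$$

By Eq. (S2), along the line (S21) the first three $\alpha$-derivatives of $\lambda^*$ are $O(\lambda)$, and those of $D$ are $O(\ell)$. By Eqs. (S1) and (S3), at $\alpha=0$ we have $d\lambda^*/d\alpha=\lambda v$ and $d^2D/d\alpha^2=Jv$. The $k$th increment of $\mathcal L-X(t_n)$ is therefore

$$\tfrac12r_kJv\alpha_{k-1}^2-\lambda v\alpha_{k-1}\zeta_k+O(r_k\ell|\alpha_{k-1}|^3)+O(\alpha_{k-1}^2)\,\lambda\zeta_k.$$

The coefficient in the last term is predictable. By Eq. (S23), both error terms sum to $O_Q(1)$.

Put $\Psi_k=Jv\sigma_k\alpha_k^2/(2\ell)$. By Eq. (S22), the two main terms equal

$$\Psi_{k-1}-\Psi_k+\frac{\ell\lambda^2\zeta_k^2}{2\omega^2\sigma_k}.$$

Both $\Psi_n$ and $\Psi_\nu$ are $O_Q(1)$. The last terms have conditional variances $O(r_k\ell/\sigma_k^2)$. Their conditional means are $\kappa r_k\ell\,[1+O(|\alpha_{k-1}|)]/(2\sigma_k)$, again up to a total error $O(k_*\ell)$. They thus sum to $\frac\kappa2\ln L+O_Q(1)$.

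If the steering has not stopped, then $|W_\nu|\le CM$, so that $X_\nu(t_n)=z+O(1)$. Combining this with Eqs. (S15) and (S20), we find

$$\ln\frac{dQ}{d\mathbb P}=z-\frac{1-\kappa}2\ln L+\frac\kappa2\ln L+O_Q(1)=L+M'+O_Q(1).\tag{S24}$$

**Step 4: the final point.** Let $(N\hat x,N\hat y)$ be the point in (a) after all $\nu$ blocks. Equations (S14), (S16) and (S23), together with $N\asymp L/(\lambda^2v)$, give

$$\hat x-x=O_Q(v/\sqrt L),\qquad(\hat y-\hat x)-(y-x)=O_Q(\lambda v/\sqrt L),$$

uniformly over the allowed offsets. By Eq. (S2), $\hat\lambda/\lambda-1$ and $\hat\kappa-\kappa$ are $O_Q(L^{-1/2})$. Recall that $|t_n-t_0|\le h/4$ and $\lambda\le e^{1/4}B/2$. For large $L$, outside a further event of arbitrarily small $Q$-probability, $\hat x$ is therefore interior to window $j$, $0<\hat\lambda<B$, and $|\hat\kappa-\kappa|\ln L\le1$.

By Eq. (S4),

$$ND(\hat x\|\hat y)\ge X_\nu(t_n)+\lambda(u'-s')+(b-\lambda)u'\ge z-C(M+H).$$

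The function $w\mapsto e^w(1+w)^{\hat\kappa-1/2}$ is increasing. Hence $K_\star(N\hat x,N\hat y)\ge e^{L+M'-C(M+H)}$. We fix $M'$ so that this exceeds $e^L$. The point is then interior to $\mathcal R$.

**Step 5: early termination.** As in Wald's sequential test [15], abandon the attack as soon as the running likelihood ratio $dQ/d\mathbb P$ is at most $1/10$. Its reciprocal is a $Q$-martingale of mean one, so this has $Q$-probability at most $1/10$. Declare success if the attack is not abandoned and the conclusion of (a) holds.

Steps 2–4 give an event of $Q$-probability at least $1/2$ on which the attack succeeds and $\ln(dQ/d\mathbb P)\le L+C_H$. Its $\mathbb P$-probability is at least $\frac12e^{-L-C_H}$. This proves (a).

By Eqs. (S12)–(S13),

$$\sqrt{p_kq_k}+\sqrt{(1-p_k)(1-q_k)}\le e^{-cr_k\ell}.$$

Apply Markov's inequality to the square root of the likelihood ratio. It shows that block $k$ is played with $\mathbb P$-probability at most $\sqrt{10}\,e^{-cN_{k-1}\ell}$, where $c$ does not depend on $H$. Since $|p_k-o|\le Cr_k\bar v$, summation gives

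$$\mathbb E\sum_{k\le T}|p_k-o|\le C\bar v/\ell\le C/\bar\lambda^2.$$

The first $k_*$ blocks contribute at most $C/(r\ell)$ to $\mathbb ET$. If $k_*=\lceil1/\ell\rceil$, the remaining blocks contribute at most $Ce^{-cr}/\ell$. Otherwise, there are fewer than $r\le C/(r\ell)$ of them. Since $1/r\le C\bar v^{1/2}$, this proves (b).

Finally, $T\le\nu=N-k_*(r-1)$, and $k_*(r-1)\ell\ge\frac14\min\{L,r\}$ when $r\ge2$. This is at least $H$ if $v_*$ and $\varepsilon_*$ are small enough, which proves (c). ∎

## Supplemental Material V: Combining the attacks

We prove Proposition 1(ii). The set $\mathcal J$ is finite, because Eq. (8) forces $N\bar v_j\ge c$.

Discard $j\in\mathcal J$ if $L_k+|j-k|<L_j$ for some $k\in\mathcal J$. For each $j$, a minimizer $k$ of $L_k+|j-k|$ is retained, by the triangle inequality, and it satisfies $\varepsilon_j\le\varepsilon_ke^{-|j-k|}$. The retained windows thus carry at least a third of $\sum_{j\in\mathcal J}\varepsilon_j$. They also satisfy

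$$L_k/L_j\le1+|j-k|.\tag{S25}$$

Split them into three classes: those with $\bar v_j>v_*$, the remaining ones with $j<0$, and the remaining ones with $j\ge0$. One class carries at least a ninth of the total.

The first class contains a bounded number of windows. If it is the heavy class, attack its heaviest window and finish with idle rounds. Proposition S1(a), with $s'=u'=0$, gives Eq. (9).

Otherwise, visit the windows of the heavy class in order of decreasing $|j|$. They share the same value of $o$. When window $k$ is reached, let $T'$ be the number of rounds already played, and let $s'$ and $u'$ be the sums of $\xi_i-o$ and $p_i-o$ over those rounds. Launch attack $k$ if no earlier attack has succeeded and

$$\ell_kT'\le H,\qquad\bar\lambda_k^2|u'|\le H,\qquad\bar\lambda_k|s'-u'|\le H.\tag{S26}$$

Skip it otherwise. After the last window, fill the remaining rounds with idle ones. By Proposition S1(c), at most $N$ rounds are used. By Proposition S1(a), any success places $(\Lambda_N,\mu_N)$ in the interior of $\mathcal R$.

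If $j$ precedes $k$, then $\bar v_j\le Ce^{-h|j-k|}\bar v_k$. Moreover,

$$\frac{\ell_k}{\ell_j}=\frac{L_k}{L_j},\qquad\frac{\bar\lambda_k^2}{\bar\lambda_j^2}\asymp\frac{L_k}{L_j}\,\frac{\bar v_j}{\bar v_k}.$$

Summing Proposition S1(b) over the earlier windows and using Eq. (S25), we get

$$\ell_k\,\mathbb ET'\le C_2,\qquad\bar\lambda_k^2\,\mathbb E|u'|\le C_2,$$

with $C_2\ge1$ independent of $H$. Also,

$$\mathbb E(s'-u')^2=\mathbb E\sum_{i\le T'}p_i(1-p_i)\le\mathbb E|u'|.$$

Choose $H=12C_2$. By Markov's inequality, Eq. (S26) holds with probability at least $3/4$.

Let $P_*$ be the probability that some attack succeeds. Each attack is launched with probability at least $3/4-P_*$, and the success events are disjoint. Hence either $P_*\ge1/2$, or $P_*\ge\frac14c_H\sum_k\varepsilon_k$, with the sum taken over the heavy class. This proves Eq. (9). ∎

## Supplemental Material VI: Mixture and envelope comparisons

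Fix a pair with $\lambda=\lambda^*(x,y)\le B$. The function $\lambda'\mapsto\ln K_{\lambda'}(Nx,Ny)$ is concave and attains its maximum $ND$ at $\lambda$. Its second derivative is $-Nv(w)$, where the logit of $w$ equals that of $x$ plus $\lambda-\lambda'$ (see Lemma S2 of Ref. [1]). Consequently,

$$\ln K_{\lambda'}\le ND-\tfrac12e^{-B}Nv(x)(\lambda'-\lambda)^2\qquad\text{for }|\lambda'-\lambda|\le B.\tag{S27}$$

*Proof of Eq. (10).* Integrating Eq. (S27) gives $K_{A,B}\le C_{A,B}\,e^{ND}[Nv(x)]^{-1/2}$. The claim follows from $Nv(x)\asymp ND/\lambda^2$. ∎

*Proof of Eq. (11).* On the curve $ND=L$, Eq. (S27) and concavity give, for $\lambda'>0$,

$$\ln K_{\lambda'}\le L-cL\min\{1,\ln^2[\lambda'/\lambda(t)]\}.$$

On $I$, the function $\ln\lambda(t)$ is monotone, with derivative $x-m$ of magnitude at least $\eta$. Thus $\int_IK_{\lambda'}\,dt\le C\eta^{-1}e^LL^{-1/2}$. The same bound holds for $K_0=1$. Integrating over $\pi$ proves the claim. ∎

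*Proof of Corollary 1.* Fix $\eta>0$. For $x\in[x_1,x_2]$ and $ND\le L$, we have $\lambda^*\to0$ uniformly. Hence $\kappa=1-(1-2x)^2+o(1)$.

For the upper bound, give each of the finitely many windows meeting $[x_1,x_2]$ the budget $e^{-L}(1+L)^{\rho^2-1/2+\eta}$. Eventually, every pair with $x\in[x_1,x_2]$ and $ND=L$ lies in $\mathcal R$, and remains there when $y$ is slightly decreased. The event in Eq. (12) then implies $\mu_N>U^\mu_\star(\Lambda_N)$, so Proposition 1(i) applies.

For the lower bound, take $h$ so small that some window inside $[x_1,x_2]$ satisfies $(1-2x)^2>\rho^2-\eta$ throughout. Give this window the budget $e^{-L}(1+L)^{\rho^2-1/2-2\eta}$, and give all the others zero. Eventually this window belongs to $\mathcal J$, and every point of $\mathcal R$ has $ND\ge L$. Proposition 1(ii) then applies. Letting $\eta\to0$ completes the proof. ∎
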